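\documentclass[11pt]{article}
\usepackage[a4paper,total={6.2in,9.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Op}{O_{\prec}}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Kernel Estimation of Spot Volatility with Estimated Local Bandwidths: The Exact Cost of Every Plug-In Stage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal local bandwidth of a pre-averaging kernel estimator of spot volatility depends on the spot volatility of volatility. Estimating the latter requires a second bandwidth, which depends on a third volatility, and so on. We ask what is lost by stopping this regress. For a hierarchy of volatility factors with independent driving Brownian motions, observed through $n$ prices with Gaussian noise, we construct a $k$-stage exponential kernel estimator. If an oracle supplies its last tuning process, its integrated mean squared error is within $n^{-1/2+\eta}$ of the smallest possible, for every $\eta>0$. We then show that not knowing the $k$th factor raises the smallest possible error by an explicit constant times $n^{-(1-2^{-k})/2}$. In particular, learning the local bandwidth has an unavoidable cost of order $n^{-3/8}$, and three stages attain its exact constant. Each further stage reduces the distance to the optimal risk by a power of $n$, for as long as the hierarchy continues.
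\end{abstract}

\section{Introduction}
Consider a log-price with dynamics
\begin{equation}
dX_t=\mu_t\,dt+\sigma_t\,dW_t,
\end{equation}
recorded with microstructure noise at $n$ equally spaced times in $[0,T]$. A standard estimator of the spot variance $c_t=\sigma_t^2$ is a kernel average of squared pre-averaged returns. When $c$ is itself driven by a Brownian motion, the best bandwidth is of order $n^{-1/4}$ and is inversely proportional to the volatility of volatility (vol vol). This paper is about the cost of having to learn that bandwidth from the data.

The optimal weighting of squared returns goes back to Foster and Nelson (1996), and to the filtering and smoothing theory for ARCH models of Nelson and Foster (1994) and Nelson (1996). Figueroa-L\'opez and Li (2020) proved that the two-sided exponential kernel is optimal and proposed a plug-in bandwidth. Figueroa-L\'opez and Wu (2024) combined such kernels with the pre-averaging method of Jacod et al.\ (2009). They obtained a central limit theorem with rate $n^{-1/8}$ under noise, leverage, and jumps. Without noise, Boniece et al.\ (2025) have since widened the admissible range of jump activity. These optimality results concern the leading term of the error, which does not distinguish between consistent bandwidth selectors. The Edgeworth expansions of He et al.\ (2020) go beyond the leading term, but describe the law of a given estimator rather than the best attainable risk.

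Our starting point is an observation in Sections 3.2 and 4.5 of Figueroa-L\'opez and Wu (2024). They derive an optimal \emph{local} bandwidth, find no gain from it in simulations, and suggest that its spot ingredients are too hard to estimate. The hardest ingredient is the spot vol vol. Estimating it is again a problem of estimating a spot volatility from noisy data, so it has an optimal local bandwidth of its own. That bandwidth depends on the volatility of the vol vol. Can this regress be stopped after a few stages without loss? If not, what does each stage contribute, and could an estimator of a different kind avoid it?

Pilot bandwidths have a long history in density estimation. Two stages are customary (Sheather and Jones, 1991), Chac\'on and Tenreiro (2013) choose the number of stages from the data, and Hall (1993) studies pilots for local bandwidths. In that literature the target is a fixed smooth function and the competitors are kernel estimators. Here the target is random, so there is an exact benchmark over all estimators, namely the conditional expectation.

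We answer the questions above in a model where each factor determines the variance of the increments of the previous one. Let $r_j$ be the first-order relative mean squared error with which the $j$th variance in this hierarchy can be estimated. It is explicit and of order $n^{-2^{-j-1}}$. We prove that losing access to the $k$th factor increases the minimal integrated mean squared error for $c$ by
\begin{equation}\label{intro}
(1+o(1))\;8^{1-k}\,\E\int c_t^2\,r_1(t)\cdots r_k(t)\,dt .
\end{equation}
The successive orders are $n^{-1/4},n^{-3/8},n^{-7/16},\dots$, and they accumulate at $n^{-1/2}$. Each bound is attained by applying an exponential pre-averaging kernel estimator repeatedly to its own output. The case $k=1$ is the familiar first-order formula, with the efficient noise constant of Gloter and Jacod (2001) and Rei\ss{} (2011). To our knowledge, the cases $k\ge2$ are new, as is the approximation of the optimal risk to within $n^{-1/2+\eta}$.

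The model is a continuous-time relative of the hierarchy of Mathys et al.\ (2011). Layered volatilities also appear in the deep It\^o semimartingales used by Chong and Todorov (2023). The comparison of an explicit filter with a conditional expectation through integration by parts is an idea from small-noise filtering (Picard, 1991). Our main technical step shows that an approximation of the score at one level of the hierarchy reproduces itself at the next level.

Section \ref{sec:main} presents the model, the estimators, and the main results. Section \ref{sec:app} applies them to bandwidth selection, and Section \ref{sec:con} concludes. The two appendices contain the proofs.

\section{The Model, Estimators, and Main Results}\label{sec:main}
Fix a depth $d\ge1$. Let $X=\xi_0$, where
\begin{equation}\label{model}
d\xi_j=a_j(\xi_j)\,dt+s_j\,dW_j\quad(0\le j\le d),\qquad s_j^2=f_{j+1}(\xi_{j+1})\quad(0\le j<d),
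\end{equation}
with deterministic initial values. The spot variance is $c=f_1(\xi_1)$ and the vol vol is $\tilde\sigma=f_1'(\xi_1)s_1$. With $\Delta=T/n$ and $t_i=i\Delta$, we observe
\[
Y_i=X_{t_i}+\epsilon_i,\qquad i=1,\dots,n .
\]
Call a positive continuous process $\lambda$ \emph{admissible} if, for all $p\ge1$,
\[
\E\sup_{t\le T}(\lambda_t^p+\lambda_t^{-p})<\infty,\qquad \E|\lambda_t-\lambda_u|^p\le C_p|t-u|^{p/2}.
\]

\begin{assumption}\label{A1}
The Brownian motions $W_0,\dots,W_d$, the process $s_d$, and the variables $\epsilon_i\sim N(0,\gamma)$, $\gamma>0$, are mutually independent. The process $s_d$ is admissible.
\end{assumption}

\begin{assumption}\label{A2}
Each $a_j$ is $C^2$ with bounded first and second derivatives. Each $f_j:\mathbb R\to(0,\infty)$ is smooth with $f_j'>0$. The functions $f_j$, $1/f_j$, $1/f_j'$, and all derivatives of $f_j$ have polynomial growth.
\end{assumption}

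One example is $f_j(x)=(x+\sqrt{1+x^2})^p$ with $p>0$. One may also take $f_j(x)=e^x$ on any bounded interval and extend it suitably. The filtration is generated by the Brownian motions, with the whole path of $s_d$ included at time $0$. All the $s_j$ are then adapted and admissible.

Put $q_j=(f_j'/f_j)(\xi_j)$ and define processes
\begin{equation}\label{scales}
\omega_0^2=\gamma\Delta,\qquad b_j=\frac{\omega_j}{s_j},\qquad \omega_{j+1}^2=\frac{8b_j}{q_{j+1}^2},\qquad r_j=\frac12\,q_j^2\,\omega_js_j .
\end{equation}
It will turn out that $\omega_j$ is the level of the white noise through which $\xi_j$ is seen, and that $b_j$ is the best local bandwidth for $\xi_j$. Thus $b_0$ is the pre-averaging window and $b_1$ is the bandwidth for $c$. Each of $\omega_j,b_j,r_j$ is the product of a process that does not depend on $n$ and the scale
\[
h_j=n^{-2^{-j-1}},\qquad\text{which satisfies}\quad h_{j+1}=\sqrt{h_j}.
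\]

\subsection{The multistage estimator}
Let $K(x)=\frac12e^{-|x|}$, $K_\beta(x)=K(x/\beta)/\beta$, and $L(x)=\sgn(x)K(x)$. We first build pseudo-observations $y_j$ of $\xi_j$ and estimates $\tilde\omega_j$ of $\omega_j$. Set $y_0=Y_i$ on $(t_{i-1},t_i]$. Set $\tilde\omega_0^2=\tilde\gamma\Delta$, where $\tilde\gamma$ is the projection of $(2n)^{-1}\sum_{i\ge2}(Y_i-Y_{i-1})^2$ onto $[1/n,n]$. Given $y_j$ and $\tilde\omega_j$, define
\begin{equation}\label{mPQ}
\begin{gathered}
m_j(t,\beta)=\int_0^TK_\beta(u-t)y_j(u)\,du,\qquad
P_j(t,\beta)=\frac1{\beta^2}\int_0^TL\Big(\frac{u-t}\beta\Big)y_j(u)\,du,\\
Q_j(t,\beta)=4\beta P_j(t,\beta)^2-\tilde\omega_j(t)^2/\beta^2 .
\end{gathered}
\end{equation}
Here $P_j=\partial_tm_j$ is a pre-averaged increment and $Q_j$ is its de-biased square. Writing $f=f_{j+1}$, let the pilot $\tilde\xi_{j+1}(t)$ be the point $x\in[-n,n]$ at which $f(x)$ is closest to
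\[
\tilde v_j(t)=\int_0^TK_{h_{j+1}}(u-t)\,Q_j(u,h_j)\,du .
\]
The next level is then given, at each time $t$, by
\begin{equation}\label{up}
\tilde b_j=\frac{\tilde\omega_j}{f(\tilde\xi_{j+1})^{1/2}},\qquad
y_{j+1}=\tilde\xi_{j+1}+\frac{Q_j(t,\tilde b_j)-f(\tilde\xi_{j+1})}{f'(\tilde\xi_{j+1})},\qquad
\tilde\omega_{j+1}^2=8\tilde b_j\,\frac{f(\tilde\xi_{j+1})^2}{f'(\tilde\xi_{j+1})^2}.
\end{equation}

The $k$-stage estimator starts from a guess $\lambda$ for $s_k$. It uses each estimated factor to set the bandwidth for the one below:
\begin{equation}\label{down}
\hat\xi_k=m_k\Big(t,\frac{\tilde\omega_k}{\lambda}\Big),\qquad
\hat\xi_j=m_j\Big(t,\frac{\tilde\omega_j}{f_{j+1}(\hat\xi_{j+1})^{1/2}}\Big)\quad(j=k-1,\dots,1),\qquad
\hat c^{\,k,\lambda}_t=f_1(\hat\xi_1).
\end{equation}
It uses $f_1,\dots,f_k$, but not the drifts, the noise variance, or the depth $d$.

\begin{remark}
Up to boundary terms, $P_0(t,\beta)=\sum_iK_\beta(t_{i-1}-t)(Y_i-Y_{i-1})$. The first stage is therefore a version of the estimator of Figueroa-L\'opez and Wu (2024) with exponential pre-averaging weights. The autocorrelation of these weights is the efficient realized kernel $(1+x)e^{-x}$ of Barndorff-Nielsen et al.\ (2008). The local choice of the window follows Jacod and Mykland (2015).
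\end{remark}

\subsection{Main results}
Fix a compact interval $J\subset(0,T)$ of positive length, and measure performance by
\[
R(\hat c)=\E\int_J(\hat c_t-c_t)^2\,dt .
\]
For $0\le k\le d+1$, let $\Hc_k=\sigma(W_k,\dots,W_d,s_d)$ and $\G_k=\sigma(Y_1,\dots,Y_n)\vee\Hc_k$. An oracle with information $\G_k$ sees the data and the entire paths of $\xi_k,\dots,\xi_d$ and $s_d$. Let $R_k$ be the minimum of $R$ over all $\G_k$-measurable estimators, and let $R_*$ be the minimum over all functions of the data. Both minima allow full knowledge of the law of the model. Clearly
\[
0=R_1\le R_2\le\dots\le R_{d+1}\le R_* .
\]

The first theorem says that the multistage estimator is almost exactly the conditional expectation. It is proved in Appendix \ref{appA}.

\begin{theorem}\label{T1}
Under Assumptions \ref{A1} and \ref{A2}, for $1\le k\le d$ and every $\eta>0$,
\[
0\le R(\hat c^{\,k,s_k})-R_{k+1}=O(n^{-1/2+\eta}).
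\]
\end{theorem}

The second theorem gives the contribution of each level. It is proved in Appendix \ref{appB}. Set
\[
C_k(\lambda)=8^{1-k}\,\E\int_Jc^2\,r_1\cdots r_k\;\frac12\Big(\frac{\lambda}{s_k}+\frac{s_k}{\lambda}\Big)dt,\qquad C_k=C_k(s_k).
\]
By \eqref{scales}, each $C_k(\lambda)$ is a positive constant times $h_1\cdots h_k=n^{-(1-2^{-k})/2}$.

\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold, let $1\le k\le d$, and let $\lambda$ be admissible, adapted, and $\Hc_{k+1}$-measurable. Then, as $n\to\infty$,
\[
\text{\rm(i)}\quad R(\hat c^{\,k,\lambda})-R_k\sim C_k(\lambda),\qquad\qquad
\text{\rm(ii)}\quad R_{k+1}-R_k\sim C_k .
\]
\end{theorem}

\begin{remark}
The product has a simple heuristic explanation, which the proofs do not use. An error $z$ in $\log s_j^2$ changes the bandwidth at level $j$ by the factor $e^{-z/2}$. This multiplies the mean squared error at that level by $\cosh(z/2)\approx1+z^2/8$. The smallest possible value of $\E z^2$ is about $r_{j+1}$, and it is inflated in the same way by the level above.
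\end{remark}

\begin{remark}\label{scope}
Theorem \ref{T2} identifies each difference $R_{k+1}-R_k$ to leading order. It does not assert that $C_1+C_2+\cdots$ is an asymptotic expansion of $R_*$, because the error in one difference is not shown to be smaller than the next difference. The comparisons below involve only the differences.
\end{remark}

\section{An Application: Choosing the Number of Stages}\label{sec:app}
We now turn to estimators that use only the data. Assumptions \ref{A1} and \ref{A2} remain in force.

\subsection{The excess risk after \texorpdfstring{$k$}{k} stages}
\begin{corollary}\label{C1}
Let $1\le k<d$. Then $R_*-R_k\sim C_k$. Moreover, for every deterministic positive Lipschitz function $\lambda$,
\[
R(\hat c^{\,k,\lambda})-R_*\sim 8^{1-k}\,\E\int_Jc^2\,r_1\cdots r_k\,\frac{(\lambda-s_k)^2}{2\lambda s_k}\,dt,
\]
and the right side is a strictly positive constant times $n^{-(1-2^{-k})/2}$. If $s_d$ is deterministic, then $R(\hat c^{\,d,s_d})-R_*=O(n^{-1/2+\eta})$ for every $\eta>0$.
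\end{corollary}

\begin{proof}
The estimator $\hat c^{\,k+1,1}$ depends only on the data. By Theorem \ref{T2}(i),
\[
R_{k+1}\le R_*\le R(\hat c^{\,k+1,1})=R_{k+1}+o(C_k).
\]
Theorem \ref{T2}(ii) now gives the first claim, and subtracting it from Theorem \ref{T2}(i) gives the second. The constant is positive because $s_k$ has positive quadratic variation on $J$ and $\lambda$ has none. If $s_d$ is deterministic, then $R_*=R_{d+1}$ and Theorem \ref{T1} applies.
\end{proof}

Thus the distance to the best possible estimator is of exact order $n^{-1/4}$ after one stage, $n^{-3/8}$ after two, and $n^{-7/16}$ after three, provided the hierarchy is deep enough. For $k<d$, an additional stage with the arbitrary guess $\lambda=1$ eventually beats every deterministic Lipschitz tuning of the $k$-stage estimator.

\subsection{The price of the local bandwidth}
From \eqref{scales},
\[
b_1=\frac{\sqrt8\,c^{3/4}(\gamma\Delta)^{1/4}}{\tilde\sigma},\qquad c^2r_1=\sqrt2\,\tilde\sigma\,c^{3/4}(\gamma\Delta)^{1/4},\qquad \frac{r_2}8=\varsigma\sqrt{\frac{b_1}{32}},
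\]
where $\varsigma=q_2s_2$ is the volatility of $\log s_1^2$. The first two expressions are the local bandwidth and the local variance of Figueroa-L\'opez and Wu (2024), with their constant $4\Theta_\tau(\theta)$ replaced by the efficient value $8c_\tau^{3/2}\gamma^{1/2}$. The estimator $\hat c^{\,1,s_1}$, which is told $s_1$, is the oracle that a local bandwidth selector tries to imitate. Theorem \ref{T1}, Theorem \ref{T2}, and Corollary \ref{C1} give the exact limit to such imitation.

\begin{corollary}\label{C2}
Let $d\ge3$. Every estimator $\hat c$ based on the data satisfies
\[
R(\hat c)-R(\hat c^{\,1,s_1})\ge(1+o(1))\;\E\int_Jc^2r_1\;\varsigma\sqrt{b_1/32}\;dt,
\]
where the $o(1)$ does not depend on $\hat c$. The bound is of order $n^{-3/8}$, and $\hat c^{\,3,1}$ attains it. A two-stage estimator with a deterministic Lipschitz guess attains this order with a strictly larger constant.
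\end{corollary}

The relative loss therefore vanishes only at the rate $n^{-1/8}$, whatever method is used. Within the model \eqref{model}, this quantifies the difficulty with local bandwidths that Figueroa-L\'opez and Wu suggested.

\section{Conclusions}\label{sec:con}
The regress of bandwidths belongs to the estimation problem and is not a defect of plug-in rules. The conditional expectation of the spot variance is itself a nested exponential kernel estimator, up to a squared error of order $n^{-1/2+\eta}$, and each level of the nesting has the exact cost \eqref{intro}. This precision is obtained in a narrower model than that of the first-order central limit theorems. We assume Gaussian noise, known functions $f_j$, no jumps, and no leverage, and we do not claim that the constants persist otherwise. The results are asymptotic, and the powers of $n$ that separate the later stages are small.

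\appendix
\section{Proof of Theorem \ref{T1}}\label{appA}
Throughout, $C$ denotes a constant that may vary between occurrences, and BDG refers to the Burkholder--Davis--Gundy inequality.

\subsection{Reduction to a fine grid}
Let $\delta=\Delta n^{-M}$ for a large fixed integer $M$, and call $\delta\mathbb Z\cap[0,T]$ the grid. Let $\xi_j^\delta$ be the continuous Euler scheme for \eqref{model} on this grid, driven by the same $W_j$ and $s_d$. Let $Y^\delta$ be the corresponding data. By downward induction on $j$, BDG and Gronwall's lemma show that $\sup|\xi_j^\delta|$ and $\delta^{-1/2}\sup|\xi_j^\delta-\xi_j|$ are bounded in every $L^p$.

Given $\Hc_0$, the vectors $Y$ and $Y^\delta$ are Gaussian with covariance $\gamma\,\mathrm{Id}$. A conditional maximal coupling therefore gives $\mathbb P(Y\ne Y^\delta)\le C\sqrt{n\delta}$. Consider an estimator whose fourth moments are at most $n^C$ in both models, with $C$ independent of $M$. For large $M$, its two risks differ by $O(n^{-1})$.

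This applies to \eqref{down}, because $|\tilde\xi_j|\le n$ and $\tilde\gamma\in[1/n,n]$ imply $\sup|y_j|\le n^C(1+\max|Y_i|)^C$. It also applies to the conditional expectations of either model after truncation at $n$, which changes their risks by $O(n^{-1})$. Hence all the risks in both theorems, and also the constants $C_k(\lambda)$, change by $O(n^{-1})$.

From now on we work in the Euler model and drop the superscript $\delta$. The guess $\lambda$ is left unchanged. In Theorem \ref{T1} it therefore differs from the new $s_k$ by $O(\sqrt\delta)$ in every $L^p$.

\subsection{Notation and preliminary estimates}
We write $A\prec\alpha_n$, or $A=\Op(\alpha_n)$, if $\|A/\alpha_n\|_{L^p}=O(n^\eta)$ for all $p\ge1$ and $\eta>0$. If the ratio depends on times or intervals, its supremum over a compact subset of $(0,T)$ is taken inside the norm, and the bound must hold for each such subset. The relation is preserved by products, conditional expectations, and maxima of polynomially many terms. We use the following conventions.
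\begin{enumerate}
\item All variables below have moments of polynomial order in $n$, on the whole of $[0,T]$. Events whose probability is $O(n^{-p})$ for all $p$ can thus be ignored. So can the exponentially small tails and boundary terms of our kernels.
\item If $A\prec1$, a diagonal argument gives a deterministic $\vartheta_n=n^{o(1)}$ such that $|A|\le\vartheta_n$ outside an ignorable event. ``Uniformly in $\beta\approx h$'' means uniformly in $\beta\in[h/\vartheta_n,h\vartheta_n]$, for each such sequence. These bounds apply to any random $\beta$ with $\beta/h+h/\beta\prec1$.
\item Passing between integrals and Riemann sums on the grid causes errors $\Op(n^C\sqrt\delta)$, pointwise or in total variation, with $C$ independent of $M$. We choose $M$ so that these are $\Op(n^{-2})$, and omit them.
\end{enumerate}

A process $\varphi$, not necessarily adapted, is \emph{regular} if $\varphi\prec1$ and $\varphi_t-\varphi_u\prec(|t-u|+\delta)^{1/2}$. By Kolmogorov's criterion, $\xi_j$, $a_j(\xi_j)$, $a_j'(\xi_j)$, $s_j^{\pm1}$, $q_j^{\pm1}$, $(\omega_j/h_j)^{\pm1}$, and $\lambda^{\pm1}$ are regular. We write $\varphi(I)$ for the increment of $\varphi$ over an interval $I$. In this subsection $h$ is one of the $h_j$.

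Let $v(\varphi;I)$ be the supremum of $(\sum_i|\varphi(u_i)-\varphi(u_{i-1})|^2)^{1/2}$ over increasing sequences of grid points in $I$. For a function $\varphi$ on the grid and a signed measure $\mu$, put
\[
\|\varphi\|_h=\max|\varphi|+\max_{|I|\le h}v(\varphi;I),\qquad \|\mu\|_h=\max_{|I|\le h}v\big(\mu(0,\cdot\,];I\big),
\]
with the maxima restricted to a compact set as above. Then $\|\varphi\psi\|_h\le\|\varphi\|_h\|\psi\|_h$. A regular $\varphi$ has $v(\varphi;I)\prec\sqrt h$ for $|I|\le h$. A measure with density $\Op(\alpha)$ has $\|\mu\|_h\prec\alpha h$.

Let $\beta_t$ be a bandwidth such that $(\beta/h)^{\pm1}$ is regular. For grid points $t,u$ define
\[
\bar L_t(u)=\frac{L((u-t-\delta/2)/\beta_t)}{\cosh(\delta/2\beta_t)},\qquad
\bar K_t(u)=\frac{\tanh(\delta/2\beta_t)}{\delta}\,e^{-|u-t|/\beta_t},\qquad
\bar\beta_t=\frac{\delta}{2\sinh(\delta/2\beta_t)} .
\]
With $\nabla\varphi(u)=\varphi(u+\delta)-\varphi(u)$, direct calculation gives
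\begin{equation}\label{exact}
\nabla\bar L_t(u)=\mathbf 1_{\{u=t\}}-\delta\bar K_t(u),\qquad \bar\beta_t^2\,\nabla\bar K_t(u)=-\delta\bar L_t(u+\delta).
\end{equation}
Also $\|\bar\beta/\beta-1\|_h\prec\delta^2/h^2$, so $\bar\beta$ may be replaced by $\beta$ in the estimates below.

\begin{lemma}\label{Lyoung}
Let $\mu$ be a measure on the grid.
\begin{enumerate}
\item[(a)] $\|\varphi\mu\|_h\le C\log n\,\|\varphi\|_h\|\mu\|_h$.
\item[(b)] Suppose that $\|\mu\|_h\prec\alpha$, that $\varphi$ is regular, and that $g_t$ is $\bar L_t$ or $h\bar K_t$. Then, as functions of $t$,
\[
\|\mu(g_t)\|_h\prec\alpha,\qquad \|\mu((\varphi-\varphi_t)g_t)\|_h\prec\alpha\sqrt h .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is the argument of Young (1936). Let $F=\mu(0,\cdot\,]$, and take a partition of $I$ with $l$ interior points. By the Cauchy--Schwarz inequality, one of these points can be removed while changing the Riemann sum for $\int_I\varphi\,d\mu$ by at most $v(\varphi;I)v(F;I)/l$. Removing all of them gives
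\[
|(\varphi\mu)(I)|\le\max_I|\varphi|\,|\mu(I)|+C\log n\;v(\varphi;I)v(F;I).
\]
Apply this to the intervals of a partition, square, and sum.

(b) Summation by parts gives $\mu(g_t)=\sum_{x\ne0}w_x(\beta_t)\,\mu(t,t+x]$, where $w_x=-\nabla g_t(t+x)$ and the intervals are oriented. For $x\neq0$,
\[
|w_x|+|\beta\partial_\beta w_x|\le C(\delta/\beta)(1+h/\beta)e^{-|x|/2\beta}.
\]
Hence $\sum_x\|w_x(\beta_\cdot)\|_h(1+|x|/h)^2\prec1$. The function $t\mapsto\mu(t,t+x]$ has norm $\Op(\alpha(1+|x|/h))$, which proves the first bound. For the second, let $t$ range over $[t_0,t_0+h]$. Then $\mu(t,t+x]$ is replaced by
\[
((\varphi-\varphi_{t_0})\mu)(t,t+x]-(\varphi_t-\varphi_{t_0})\mu(t,t+x].
\]
By (a), its maximum and its variation $v$ are $\Op(\alpha\sqrt h\,(1+|x|/h)^2)$.
\end{proof}

Next, let $N$ be a continuous $\mathbb R^2$-valued martingale such that
\begin{equation}\label{bracket}
\langle N\rangle(I)=|I|\,\mathrm{Id}+\Op(h^{3/2}),\qquad |I|\le h .
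\end{equation}
A \emph{standard process} at scale $h$ is one of the form
\[
Z_t=\beta_t^{-1/2}\int\kappa_t\Big(\frac{u-t}{\beta_t}\Big)\cdot dN_u .
\]
Here $\beta$ is adapted and $(\beta/h)^{\pm1}$ is regular. On each half-line, each component of $\kappa_t(x)$ is $e^{-|x|}$ times a polynomial of fixed degree with adapted regular coefficients. The integral is defined pathwise, by integration by parts. We write $|\kappa_t|_2$ for the norm in $L^2(\mathbb R;\mathbb R^2)$.

\begin{lemma}\label{Lquad}
Let $Z$ be standard and let $\varphi$ be adapted and regular.
\begin{enumerate}
\item[(a)] $Z\prec1$, and $Z_t-Z_u\prec h^{1/4}$ for $|t-u|\le h^{3/2}$.
\item[(b)] There is an adapted pair $H$ of standard processes, not depending on $\varphi$, such that
\[
\int_I\varphi\,(Z^2-|\kappa|_2^2)\,dt=2\int_I\varphi\sqrt\beta\,H\cdot dN+\Op(h+\sqrt h\,|I|).
\]
The left side is $\Op(\sqrt{h|I|})$.
\item[(c)] For $|I|\le\sqrt h$,
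\[
\int_IH^{\top}d\langle N\rangle H=\int_I\int_0^\infty\Big(\int\kappa_t(z)\cdot\kappa_t(z-x)\,dz\Big)^2dx\,dt+\Op(h^{3/4}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) BDG gives $N(I)\prec(|I|+h^{3/2})^{1/2}$. Both claims then follow from the formula
\[
Z_t=-\beta_t^{-1/2}\int(N_{t+\beta_tx}-N_t)\cdot\kappa_t(dx).
\]
The derivatives of $Z$ in $\log\beta$ and in the coefficients have the same form. Changing these parameters by $\Op(\sqrt h)$ therefore changes $Z$ by $\Op(\sqrt h)$.

(b) Take $\vartheta_n$ that bounds $\beta/h$, and let $\ell=h\vartheta_n\log^2n$. Let $\psi(t,u)$ be the integrand defining $Z_t$, with its parameters evaluated at $t-\ell$, and set to zero for $|u-t|>\ell$. Then $Z_t=\int\psi(t,u)\cdot dN_u+\Op(\sqrt h)$, and this is an It\^o integral. It\^o's formula, \eqref{bracket}, and integration by parts give
\[
Z_t^2-|\kappa_t|_2^2=2\int\Big(\int_{r<u}\psi(t,r)\cdot dN_r\Big)\psi(t,u)\cdot dN_u+\Op(\sqrt h).
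\]
Multiply by $\varphi_{t-\ell}=\varphi_t+\Op(\sqrt h)$ and integrate over $I$. By the stochastic Fubini theorem, the main term becomes $2\int G^I_u\cdot dN_u$, where
\[
G^I_u=\int_I\varphi_{t-\ell}\,\psi(t,u)\Big(\int_{r<u}\psi(t,r)\cdot dN_r\Big)dt\prec\sqrt h .
\]
This vanishes when $u$ is farther than $\ell$ from $I$. By BDG, the times within $\ell$ of an endpoint of $I$ contribute $\Op(h)$. At the remaining times $u\in I$, freezing the parameters at $u$ gives $G_u^I=\varphi_u\sqrt{\beta_u}H_u+\Op(h)$, where
\[
H_u=\beta_u^{-1/2}\int_{r<u}\Gamma_u\Big(\frac{u-r}{\beta_u}\Big)dN_r,\qquad \Gamma_u(x)=\int\kappa_u(z)\kappa_u(z-x)^{\top}dz .
\]
For $x>0$, $\Gamma_u(x)$ is $e^{-x}$ times a matrix polynomial, so $H$ is an adapted pair of standard processes. Another use of BDG proves the expansion. It is uniform in $I$, since it suffices to consider grid endpoints. The last claim follows from the expansion when $|I|\ge h$, and from (a) when $|I|<h$.

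(c) Cut $I$ into blocks of length at most $h$, and each block into $O(h^{-1/2})$ cells of length at most $h^{3/2}$. Freeze $HH^\top$ on each cell. By (a), this costs $\Op(h^{5/4})$ per block. The resulting step function has total variation $\Op(h^{-1/4})$ on a block. By summation by parts and \eqref{bracket}, its integral against $d\langle N\rangle-\mathrm{Id}\,dt$ is also $\Op(h^{5/4})$. There are $O(h^{-1/2})$ blocks, so the left side of (c) equals $\int_I|H|^2dt+\Op(h^{3/4})$.

Now apply (b) to the two components of $H$. This replaces $|H_t|^2$ by $\int_0^\infty\|\Gamma_t(x)\|_F^2dx$, with the same error. The Fourier transform of $\Gamma_t$ is positive semidefinite of rank at most one, so its Frobenius norm equals its trace. Plancherel's identity and $\Gamma_t(-x)=\Gamma_t(x)^\top$ give $\int_0^\infty\|\Gamma_t\|_F^2=\int_0^\infty(\operatorname{tr}\Gamma_t)^2$.
\end{proof}

\subsection{Proof in the Euler model}
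The proof has three steps. Step 1 shows that $y_j$ behaves like $\xi_j$ plus white noise of level $\omega_j$. Step 2 shows that this noise is essentially the score for $\xi_j$, which identifies the conditional mean of $\xi_j$. Step 3 composes the levels. When $j$ is fixed we drop it from the notation, and a subscript $+$ refers to level $j+1$. In particular $h_+=\sqrt h$.

\subsubsection*{Step 1}
Put $e_j(dt)=(y_j-\xi_j)\,dt$ and, for $j\ge1$,
\[
e_j^\circ(dt)=\frac{Q_{j-1}(t,b_{j-1}(t))-s_{j-1}(t)^2}{f_j'(\xi_j(t))}\,dt .
\]
After enlarging the space and the filtration, we may assume that $\Delta\,\epsilon_i=\omega_0(V_0(t_i)-V_0(t_{i-1}))$ for a Brownian motion $V_0$ independent of $\Hc_0$.

\begin{lemma}\label{Lpseudo}
For $0\le j\le d$ the following hold.
\begin{enumerate}
\item[(a)] $(\tilde\omega_j/h_j)^{\pm1}$ is regular and $\tilde\omega_j/\omega_j-1\prec\sqrt{h_j}$.
\item[(b)] $\|e_j\|_{h_j}\prec h_j^{3/2}$. If $j\ge1$, then $\|e_j-e_j^\circ\|_{h_j}\prec h_j^2$.
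\item[(c)] There is a stochastic integral $V_j$ with respect to $(V_0,W_0,\dots,W_{j-1})$ such that $N_j=(V_j,W_j)$ satisfies \eqref{bracket} at scale $h_j$, and
\[
e_j(I)=\omega_j(t)V_j(I)+\Op(h_j^2)\qquad\text{for }t\in I,\ |I|\le h_j .
\]
\end{enumerate}
\end{lemma}

We first record a consequence of (c). BDG gives $\xi(I)=s_tW(I)+\Op(h)$ for $t\in I$ and $|I|\le h$. On an interval of length $lh$, this error and the one in (c) grow by a factor of at most $l^2$. Let $\chi$ be $e^{-|x|}$ times a polynomial on each half-line. Put $\chi^\flat(x)=\int_x^\infty\chi$ for $x>0$ and $\chi^\flat(x)=-\int_{-\infty}^x\chi$ for $x<0$. Integration by parts gives, uniformly in $\beta\approx h$,
\begin{equation}\label{lin}
\frac1\beta\int\chi\Big(\frac{u-t}\beta\Big)y(u)\,du=\xi_t\int\chi+\int\Big(\frac{\omega_t}\beta\chi,\;s_t\chi^\flat\Big)\Big(\frac{u-t}\beta\Big)\cdot dN_u+\Op(h).
\end{equation}
Applying $\beta\partial_\beta$ to the left side, or to the main terms, replaces $\chi$ by $-(x\chi)'$. Thus \eqref{lin} may be differentiated in $\log\beta$ with the same error bound. Note that $K^\flat=L$ and $L^\flat=K$. In particular,
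\begin{equation}\label{Pstd}
2\sqrt\beta\,P(t,\beta)=\beta^{-1/2}\int\kappa\Big(\frac{u-t}\beta\Big)\cdot dN_u+\Op(\sqrt h),\qquad \kappa(x)=e^{-|x|}\Big(\frac{\omega_t}{\beta}\sgn x,\;s_t\Big),
\end{equation}
and $|\kappa|_2^2=s_t^2+\omega_t^2/\beta^2$.

\begin{proof}[Proof of Lemma \ref{Lpseudo}]
For $j=0$, the claims follow from three bounds: $\tilde\gamma-\gamma\prec n^{-1/2}$; $X_{t_i}-X_u\prec h_0$ on $(t_{i-1},t_i]$; and every sum of $l$ consecutive $\epsilon_i$ is $\Op(\sqrt l)$.

Assume the lemma at level $j<d$, and let a dot denote $\beta\partial_\beta$. By \eqref{Pstd}, $Q,\dot Q,\ddot Q\prec1$ uniformly in $\beta\approx h$. For $\beta=h$ or $\beta=b_t$, the integral in \eqref{Pstd} is a standard process $Z$. Its derivative $\dot Z$ is standard too, with a kernel $\kappa^*$ that satisfies $2\langle\kappa,\kappa^*\rangle=\beta\partial_\beta|\kappa|_2^2=-2\omega^2/\beta^2$. Using (a),
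\[
Q-s^2=Z^2-|\kappa|_2^2+\Op(\sqrt h),\qquad \dot Q=2\big(Z\dot Z-\langle\kappa,\kappa^*\rangle\big)+\Op(\sqrt h).
\]
Lemma \ref{Lquad}(b) and polarization give, for both choices of $\beta$,
\begin{equation}\label{avg}
\Big|\int_I(Q-s^2)\,dt\Big|+\Big|\int_I\dot Q\,dt\Big|\prec h_+\sqrt{|I|}.
\end{equation}

Take $\beta=h$ in \eqref{avg}. Integration by parts yields $\tilde v-s^2\prec h_+^{1/2}$ and $\tilde v'\prec h_+^{-1/2}$. Since $s^2$ is regular, so is $\tilde v$. By Assumption \ref{A2}, outside an ignorable event $\tilde\xi_+=f_+^{-1}(\tilde v)$. Hence $\tilde\xi_+$ is regular and $\tilde\xi_+-\xi_+\prec\sqrt{h_+}$. This proves (a) at level $j+1$, and also
\begin{equation}\label{pilot}
\|\log(\tilde b/b)\|_{h_+}+\|1/f_+'(\tilde\xi_+)-1/f_+'(\xi_+)\|_{h_+}\prec\sqrt{h_+}.
\end{equation}

Taylor's formula in \eqref{up} gives
\[
y_+-\xi_+=\frac{Q(t,b)-s^2+\dot Q(t,b)\log(\tilde b/b)}{f_+'(\tilde\xi_+)}+\Op(h_+).
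\]
By \eqref{avg}, the measures $(Q(t,b)-s^2)dt$ and $\dot Q(t,b)dt$ have $\|\cdot\|_{h_+}\prec h_+^{3/2}$. Lemma \ref{Lyoung}(a) and \eqref{pilot} now prove (b).

Finally, $e_+^\circ$ has density $(Z^2-2)/q_++\Op(\sqrt h)$, where $Z$ is now the standard process with $\beta=b$ and $\kappa(x)=e^{-|x|}(\sgn x,1)$. Take $H$ from Lemma \ref{Lquad} and set $V_+=2^{-1/2}\int H\cdot dN$. Since $2\sqrt b/q_+=\omega_+/\sqrt2$, for $|I|\le h_+$ we obtain
\[
e_+^\circ(I)=\int_I\omega_+\,dV_++\Op(h_+^2).
\]
For this kernel, $\int\kappa(z)\cdot\kappa(z-x)dz=2e^{-|x|}$, and $\int_0^\infty4e^{-2x}dx=2$. Lemma \ref{Lquad}(c) thus gives $\langle V_+\rangle(I)=|I|+\Op(h_+^{3/2})$. Moreover $\langle V_+,W_+\rangle=0$. By BDG, freezing $\omega_+$ on $I$ costs $\Op(h_+^2)$. Together with (b), this proves (c).
\end{proof}

\subsubsection*{Step 2}
\begin{lemma}\label{Lmean}
For $1\le j\le d$ and grid times $t$,
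\[
\E(\xi_j(t)\mid\G_{j+1})=m_j\big(t,\tilde\omega_j(t)/s_j(t)\big)+\Op(h_j).
\]
\end{lemma}

\begin{proof}
\emph{Integration by parts.} Given $\Hc_{j+1}$, the data and the grid values of $\xi_0,\dots,\xi_j$ have a joint density that is a product of Gaussian transition densities. The path $\xi_j$ enters its own transitions and those of the level below, or those of the data if $j=0$. The gradient in $\xi_j$ of the logarithm of the latter factors is the grid measure $S_j$ with masses
\[
S_0(\{t_i\})=\frac{\epsilon_i}{\gamma},\qquad S_j(\{t\})=\frac{q_j(t)}2\Big(\frac{(\nabla W_{j-1}(t))^2}{\delta}-1\Big)\quad(j\ge1,\ 0<t<T).
\]
Let $U_j=\E(S_j\mid\G_j)$. The derivative, in a direction $g$, of the log-density of the transitions of $\xi=\xi_j$ is $-D(g)$, where
\[
D(g)=\sum_u\Big(\frac{\nabla g(u)}\delta-a'(\xi_u)g(u)\Big)\frac{\nabla W(u)}{s_u}.
\]
Integrate by parts in each coordinate of $\xi$. For $F=1$ or $F=\nabla W(t)$, and for $\G_+$-measurable $g$ with $g(0)=0$ and finite moments, this gives
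\begin{equation}\label{stein}
\E\big(F\,(U(g)-D(g))+\partial_gF\mid\G_+\big)=0,\qquad \partial_g\nabla W(t)=\frac{\nabla g(t)-\delta a'(\xi_t)g(t)}{s_t}.
\end{equation}
We replaced $S$ by $U$ using the $\G_j$-measurability of $F$ and $g$. We shall take $g=\bar L_t$ and $g=\bar K_t$, with the $\G_+$-measurable bandwidth $\beta_t=\tilde\omega_t/s_t$. Resetting $g(0)$ to zero has an exponentially small effect.

\emph{The score approximation.} Let $\nu$ give mass $\delta$ to each grid point, and let $\nu_n$ give mass $\Delta$ to each $t_i$. For $j\ge1$, let $\bar y_j$ give mass $\int_{u-\delta}^uy_j$ to the grid point $u$. For $j=0$, let
\[
\bar y_0=\tilde X\nu+(Y-\tilde X)\nu_n,\qquad \tilde X=m_0(\cdot,h_0).
\]
These measures depend only on the data. Put $\bar e_j=\bar y_j-\xi_j\nu$. We claim that, for $0\le j\le d$,
\begin{equation}\label{score}
\|\omega_j^2U_j-\bar e_j\|_{h_j}\prec h_j^2,\qquad \|\bar e_j\|_{h_j}\prec h_j^{3/2},\qquad \bar e_j(I)-e_j(I)\prec h_j^2\quad(|I|\le h_j).
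\end{equation}

For $j=0$ we have $\omega_0^2U_0=\epsilon\nu_n$ and $\bar e_0=\epsilon\nu_n+(X-\tilde X)(\nu_n-\nu)$. By \eqref{lin}, $\tilde X-X\prec h_0^{1/2}$ and $\tilde X'\prec h_0^{-1/2}$, so $\|X-\tilde X\|_{h_0}\prec\sqrt{h_0}$. Also $\|\nu_n-\nu\|_{h_0}\le C\sqrt{\Delta h_0}\le Ch_0^{3/2}$. Lemma \ref{Lyoung}(a) gives the first bound. The other two follow from $\|\epsilon\nu_n\|_{h_0}\prec h_0^{3/2}$ and $e_0(I)=(\epsilon\nu_n)(I)+\Op(h_0^2)$.

For $j\ge1$, the last two bounds follow from Lemma \ref{Lpseudo}(b) and the definition of $\bar y_j$. At every level, the third bound and summation by parts imply
\begin{equation}\label{disc}
\bar y(\bar L_t)=\beta_t^2P(t,\beta_t)+\Op(h^2),\qquad \bar y(\bar K_t)=m(t,\beta_t)+\Op(h).
\end{equation}
It remains to carry the first bound in \eqref{score} from level $j<d$ to level $j+1$.

\emph{The induction.} Define
\[
A_t=s_t\Big[U(\bar L_t)+\sum_u\big(\bar K_t(u)+a'(\xi_u)\bar L_t(u)\big)\frac{\nabla W(u)}{s_u}\Big].
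\]
By \eqref{exact}, $s_t(U-D)(\bar L_t)=A_t-\nabla W(t)/\delta$. The two cases of \eqref{stein}, with $g=s_t\bar L_t$, therefore read
\begin{equation}\label{two}
\begin{aligned}
\E(\nabla W(t)\mid\G_+)&=\delta\,\E(A_t\mid\G_+),\\
\E\big((\nabla W(t))^2/\delta-1\mid\G_+\big)&=\E(A_t\nabla W(t)\mid\G_+)-\delta\bar K_t(t)+O(\delta).
\end{aligned}
\end{equation}

We now show that $A_t$ is nearly $\G_+$-measurable. Put
\[
\hat A_t=s_t\,\bar y(\bar L_t)/\tilde\omega_t^2,\qquad B_t=A_t-\hat A_t .
\]
Write $\varphi\simeq\psi$ when $\|\varphi-\psi\|_h\prec1$ as functions of $t$. By \eqref{score}, Lemma \ref{Lyoung}, and Lemma \ref{Lpseudo}(a),
\[
U(\bar L_t)\simeq\bar e(\omega^{-2}\bar L_t)\simeq\omega_t^{-2}\bar e(\bar L_t)\simeq\tilde\omega_t^{-2}\bar e(\bar L_t).
\]
By \eqref{exact} and summation by parts, $(\xi\nu)(\bar L_t)=\bar\beta_t^2\sum_u\bar K_t(u)\nabla\xi(u)$. Since $\beta_t^2/\tilde\omega_t^2=s_t^{-2}$, this gives
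\[
\tilde\omega_t^{-2}(\xi\nu)(\bar L_t)\simeq s_t^{-2}\sum_u\bar K_t(u)s_u\nabla W(u).
\]
The grid measure $\nabla W$ has $\|\nabla W\|_h\prec\sqrt h$. Lemma \ref{Lyoung} therefore yields
\[
\frac{B_t}{s_t}\simeq\frac1{s_t^2}\sum_u\bar K_t(u)\,(s_t^2-s_u^2)\,\frac{\nabla W(u)}{s_u}\simeq0 .
\]
Thus $\|B\|_h\prec1$.

Substitute $A=\hat A+B$ in \eqref{two}. Since $\hat A$ is $\G_+$-measurable,
\begin{equation}\label{key}
\frac{2U_+(\{t\})}{q_+(t)}=\delta\big(\hat A_t^2-\bar K_t(t)\big)+\delta\hat A_t\E(B_t\mid\G_+)+\E(B_t\nabla W(t)\mid\G_+)+O(\delta).
\end{equation}
We bound the last three terms as measures in $\|\cdot\|_{h_+}$. By \eqref{disc}, $\hat A_t=P(t,\beta_t)/s_t+\Op(1)\prec h^{-1/2}$. The second and fourth terms thus have density $\Op(h^{-1/2})$ with respect to $\nu$, and so have norm $\Op(1)$. Lemma \ref{Lyoung}(a) gives $\|B\nabla W\|_h\prec\sqrt h$. An interval of length $h_+$ is covered by $O(h^{-1/2})$ intervals of length $h$, so $\|B\nabla W\|_{h_+}\prec1$. By Jensen's inequality, the third term obeys the same bound.

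For the first term, \eqref{mPQ} and $\tilde\omega_t^2/\beta_t^2=s_t^2$ give
\[
\hat A_t^2-\bar K_t(t)=\frac{Q(t,\beta_t)-s_t^2}{4\beta_ts_t^2}+\Op(h^{-1/2})=\frac{Q(t,b_t)-s_t^2}{4b_ts_t^2}+\Op(h^{-1/2}),
\]
where we used $\beta/b-1\prec\sqrt h$. Multiply \eqref{key} by $\omega_+^2q_+/2=4b/q_+$, and use $q_+s^2=f_+'(\xi_+)$ and Lemma \ref{Lyoung}(a). The result is
\[
\|\omega_+^2U_+-e_+^\circ\|_{h_+}\prec h=h_+^2 .
\]
With Lemma \ref{Lpseudo}(b), this proves \eqref{score} at level $j+1$.

\emph{The conditional mean.} Now take $F=1$ and $g=\bar K_t$ in \eqref{stein}. By \eqref{score}, \eqref{disc}, and Lemma \ref{Lyoung},
\[
\tilde\omega_t^2\,U(\bar K_t)=m(t,\beta_t)-(\xi\nu)(\bar K_t)+\Op(h).
\]
By \eqref{exact}, Lemma \ref{Lyoung}, and summation by parts,
\[
\tilde\omega_t^2\,D(\bar K_t)=-\sum_u\bar L_t(u+\delta)\nabla\xi(u)+\Op(h)=\xi_t-(\xi\nu)(\bar K_t)+\Op(h).
\]
The difference of the left sides has conditional mean zero given $\G_+$, and $m(t,\beta_t)$ is $\G_+$-measurable. This proves the lemma.
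\end{proof}

\subsubsection*{Step 3}
Fix $t\in J$; all bounds are uniform in $t$. Rounding $t$ to the grid has a negligible effect, so Lemma \ref{Lmean} applies. Define random functions, depending only on the data, by
\[
\Psi_j(x)=m_j\big(t,\tilde\omega_j(t)/f_{j+1}(x)^{1/2}\big),\qquad \Phi_1=f_1,\qquad \Phi_{k+1}=\Phi_k\circ\Psi_k .
\]
Then $\hat c_t^{\,k,\lambda}=\Phi_k(m_k(t,\tilde\omega_k/\lambda))$. By \eqref{lin} and its derivatives, uniformly in $|x|\le\vartheta_n$,
\[
|\Psi_j(x)-\xi_j|+|\Psi_j'(x)|+|\Psi_j''(x)|\prec\sqrt{h_j}.
\]
In the chain rule for $\Phi_k'$ and $\Phi_k''$, every term contains a derivative of each of $\Psi_1,\dots,\Psi_{k-1}$. Hence
\begin{equation}\label{Phi}
|\Phi_k'(x)|+|\Phi_k''(x)|\prec(h_1\cdots h_{k-1})^{1/2}=h_1/h_k .
\end{equation}

Put $m_k^*=m_k(t,\tilde\omega_k/s_k)$. We prove by induction that, for $1\le k\le d$,
\begin{equation}\label{post}
\E(c_t\mid\G_k)=\Phi_k(\xi_k)+\Op(h_1),\qquad \E(c_t\mid\G_{k+1})=\Phi_k(m_k^*)+\Op(h_1).
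\end{equation}
The first identity is exact for $k=1$. Suppose it holds for $k$. Since $\xi_k-m_k^*\prec\sqrt{h_k}$, the bound \eqref{Phi} gives
\[
\Phi_k(\xi_k)=\Phi_k(m_k^*)+\Phi_k'(m_k^*)(\xi_k-m_k^*)+\Op(h_1).
\]
Condition on $\G_{k+1}$. By Lemma \ref{Lmean}, the linear term becomes $\Op((h_1/h_k)h_k)=\Op(h_1)$. This is the second identity. For $k<d$ it is also the first identity for $k+1$, because $m_k^*=\Psi_k(\xi_{k+1})$.

By orthogonality and \eqref{post},
\[
R(\hat c^{\,k,s_k})-R_{k+1}=\E\int_J\big(\hat c_t^{\,k,s_k}-\E(c_t\mid\G_{k+1})\big)^2dt=O(n^\eta h_1^2).
\]
Since $h_1^2=n^{-1/2}$, Theorem \ref{T1} follows. \qed

\section{Proof of Theorem \ref{T2}}\label{appB}
We remain in the Euler model and keep the notation of Appendix \ref{appA}.

\subsection{Factorization of the error}
Let $m_k^\lambda=m_k(t,\tilde\omega_k/\lambda)$. The estimator $\hat c^{\,k,\lambda}$ is $\G_k$-measurable, so
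\[
R(\hat c^{\,k,\lambda})-R_k=\E\int_J\mathcal E_t^2\,dt,\qquad \mathcal E_t=\hat c^{\,k,\lambda}_t-\E(c_t\mid\G_k).
\]
By \eqref{Phi} and \eqref{post},
\begin{equation}\label{err}
\mathcal E_t=\Phi_k'(\xi_k)(m_k^\lambda-\xi_k)+\Op(h_1).
\end{equation}

Put $x_k=\xi_k$ and $x_j=\Psi_j(x_{j+1})=\xi_j+\Op(\sqrt{h_j})$ for $j<k$. Then
\[
\Phi_k'(\xi_k)=f_1'(x_1)\prod_{j<k}\Psi_j'(x_{j+1}),\qquad \Psi_j'=-\frac{f_{j+1}'}{2f_{j+1}}\;\beta\partial_\beta m_j .
\]
Apply \eqref{lin} with $\chi=-(xK)'=(|x|-1)K$, for which $\chi^\flat=xK$. Together with Lemma \ref{Lpseudo}(a), this gives
\[
\Psi_j'(x_{j+1})=-\tfrac12\,q_{j+1}s_j\sqrt{b_j}\,Z_j+\Op\big(\sqrt{h_jh_k}\big),\qquad j<k .
\]
Here $Z_j$ is standard at scale $h_j$, with bandwidth $b_j$ and kernel
\[
\kappa_j=\big((|x|-1)K,\;xK\big),\qquad |\kappa_j|_2^2=\tfrac18+\tfrac18=\tfrac14 .
\]
Similarly, \eqref{lin} with $\chi=K$ gives
\[
m_k^\lambda-\xi_k=\sqrt{\omega_k/\lambda}\;Z_k+\Op(h_k),\qquad \kappa_k=(\lambda K,\;s_kL),\qquad |\kappa_k|_2^2=\frac{\lambda^2+s_k^2}4,
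\]
where $Z_k$ is standard at scale $h_k$ with bandwidth $\omega_k/\lambda$.

Let $\pi_k=h_1\cdots h_k=h_1^2/h_k$. The remainder in \eqref{err} is then $\Op(\sqrt{\pi_kh_k})$. Since $f_1'(\xi_1)=cq_1$, we obtain
\begin{equation}\label{fact}
\mathcal E^2=\pi_k\Big(\varphi\prod_{j=1}^kZ_j^2+\Op(\sqrt{h_k})\Big),\qquad
\pi_k\varphi=c^2q_1^2\,\frac{\omega_k}{\lambda}\prod_{j<k}\frac{q_{j+1}^2\omega_js_j}{4},
\end{equation}
and $\varphi$ is adapted and regular.

\subsection{Averaging over the scales}
The factors in \eqref{fact} oscillate on separate time scales, so we can average them one at a time. For $j<k$, cut $J$ into equal cells of length between $h_{j+1}^{3/2}/2$ and $h_{j+1}^{3/2}$. By Lemma \ref{Lquad}(a), $\prod_{i>j}Z_i^2$ is $\Op(1)$ and oscillates by $\Op(h_k^{1/4})$ on each cell. By Lemma \ref{Lquad}(b), each cell $I$ satisfies
\[
\int_I\varphi\,(Z_j^2-\tfrac14)\,dt\prec\sqrt{h_j|I|}\le C|I|\,h_{j+1}^{1/4}.
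\]
Summing over the cells gives
\[
\int_J\varphi\prod_{i\ge j}Z_i^2\,dt=\frac14\int_J\varphi\prod_{i>j}Z_i^2\,dt+\Op(h_k^{1/4}).
\]
Use this for $j=1,\dots,k-1$, and then apply Lemma \ref{Lquad}(b) to $Z_k$ on $J$. Taking expectations in \eqref{fact},
\[
\E\int_J\mathcal E_t^2\,dt=\E\int_Jc^2\prod_{j=1}^kq_j^2\;\prod_{j<k}\frac{\omega_js_j}{16}\cdot\frac{\omega_k(\lambda^2+s_k^2)}{4\lambda}\,dt+O\big(n^\eta\pi_kh_k^{1/4}\big).
\]
By \eqref{scales}, the main term is $C_k(\lambda)$. The remainder is $o(\pi_k)$ for small $\eta$, which proves (i). For (ii), take $\lambda=s_k$ and subtract Theorem \ref{T1}, noting that $n^{-1/2+\eta}=o(\pi_k)$ for small $\eta$. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item \textsc{Barndorff-Nielsen, O.E., Hansen, P.R., Lunde, A. \& Shephard, N.} (2008). Designing realized kernels to measure the ex post variation of equity prices in the presence of noise. \emph{Econometrica} \textbf{76}, 1481--1536.
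\item \textsc{Boniece, B.C., Figueroa-L\'opez, J.E. \& Zhou, T.} (2025). Debiased kernel estimation of spot volatility in the presence of infinite variation jumps. arXiv:2510.14285.
\item \textsc{Chac\'on, J.E. \& Tenreiro, C.} (2013). Data-based choice of the number of pilot stages for plug-in bandwidth selection. \emph{Communications in Statistics: Theory and Methods} \textbf{42}, 2200--2214.
\item \textsc{Chong, C.H. \& Todorov, V.} (2023). Volatility of volatility and leverage effect from options. arXiv:2305.04137.
\item \textsc{Figueroa-L\'opez, J.E. \& Li, C.} (2020). Optimal kernel estimation of spot volatility of stochastic differential equations. \emph{Stochastic Processes and their Applications} \textbf{130}, 4693--4720.
\item \textsc{Figueroa-L\'opez, J.E. \& Wu, B.} (2024). Kernel estimation of spot volatility with microstructure noise using pre-averaging. \emph{Econometric Theory} \textbf{40}. arXiv:2004.01865.
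\item \textsc{Foster, D.P. \& Nelson, D.B.} (1996). Continuous record asymptotics for rolling sample variance estimators. \emph{Econometrica} \textbf{64}, 139--174.
\item \textsc{Gloter, A. \& Jacod, J.} (2001). Diffusions with measurement errors. I. Local asymptotic normality. \emph{ESAIM: Probability and Statistics} \textbf{5}, 225--242.
\item \textsc{Hall, P.} (1993). On plug-in rules for local smoothing of density estimators. \emph{Annals of Statistics} \textbf{21}, 694--710.
\item \textsc{He, L., Liu, Q. \& Liu, Z.} (2020). Edgeworth corrections for spot volatility estimator. arXiv:2007.11405.
\item \textsc{Jacod, J., Li, Y., Mykland, P.A., Podolskij, M. \& Vetter, M.} (2009). Microstructure noise in the continuous case: the pre-averaging approach. \emph{Stochastic Processes and their Applications} \textbf{119}, 2249--2276.
\item \textsc{Jacod, J. \& Mykland, P.A.} (2015). Microstructure noise in the continuous case: approximate efficiency of the adaptive pre-averaging method. \emph{Stochastic Processes and their Applications} \textbf{125}, 2910--2936.
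\item \textsc{Mathys, C., Daunizeau, J., Friston, K.J. \& Stephan, K.E.} (2011). A Bayesian foundation for individual learning under uncertainty. \emph{Frontiers in Human Neuroscience} \textbf{5}, 39.
\item \textsc{Nelson, D.B.} (1996). Asymptotically optimal smoothing with ARCH models. \emph{Econometrica} \textbf{64}, 561--573.
\item \textsc{Nelson, D.B. \& Foster, D.P.} (1994). Asymptotic filtering theory for univariate ARCH models. \emph{Econometrica} \textbf{62}, 1--41.
\item \textsc{Picard, J.} (1991). Efficiency of the extended Kalman filter for nonlinear systems with small noise. \emph{SIAM Journal on Applied Mathematics} \textbf{51}, 843--885.
\item \textsc{Rei\ss, M.} (2011). Asymptotic equivalence for inference on the volatility from noisy observations. \emph{Annals of Statistics} \textbf{39}, 772--802.
\item \textsc{Sheather, S.J. \& Jones, M.C.} (1991). A reliable data-based bandwidth selection method for kernel density estimation. \emph{Journal of the Royal Statistical Society B} \textbf{53}, 683--690.
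\item \textsc{Young, L.C.} (1936). An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Mathematica} \textbf{67}, 251--282.
\end{list}

\end{document}
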